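# How Many Attributes Must Be Left Unspecified to Learn DNF Formulas?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldman, Kwek and Scott showed that DNF formulas are learnable in polynomial time in their representation-dependent model of unspecified attribute values (the RUAV model). Their queries may leave nearly all of the $n$ attributes unspecified. We ask what can be learned when at most $r$ may be unspecified.

For polynomial-size targets and DNF hypotheses we prove, unconditionally, that polynomial-time learning is possible if and only if $n-r\le n^{1-\Omega(1)}$. When $r$ is a fixed fraction of $n$, even 99%, the optimal time is $n^{\Theta(\log n)}$. These results follow from a new algorithm and a tight trade-off among $r$, the hypothesis size and the number of queries. Under cryptographic assumptions, a nearly tight quasi-polynomial lower bound holds at every fixed fraction even for arbitrary hypotheses.

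**Keywords:** Unspecified attributes, exact learning, DNF formulas, query complexity, local decoding

## 1 INTRODUCTION

Consider an office that decides insurance claims from a list of rules. A claim is paid if the completed fields of its form meet some rule, refused if they contradict every rule, and held otherwise. An auditor who wants to discover the rules has an easy method. She takes a paid claim and erases fields for as long as it is still paid, and what remains is a rule. But suppose that the office will not look at a form unless at least one field in a hundred has been completed. She may now have to stop erasing while many rules still apply. Can she still learn the policy?

The unrestricted office is the teacher of the *RUAV model* of Goldman, Kwek and Scott [10], and erasing is the main step of their polynomial-time algorithm for DNF formulas. In their other model, the UAV model, they also consider a limit on the number of unspecified attributes. They observe that a logarithmic number can be simulated by ordinary membership queries. That simulation fails for the RUAV teacher, whose answers depend on how the target is written. To our knowledge, the effect of such a limit on the RUAV model has not been studied.

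Suppose the target has at most $m$ terms over $n$ attributes, and a query may leave at most $r$ attributes unspecified. We show that the problem is governed by

$$w=\frac{\ln m}{\ln\frac{n}{n-r}} .$$

A term of length $w$ survives independent erasures at rate $r/n$ with probability $1/m$.

We first give a randomized algorithm that uses DNF hypotheses and runs in time polynomial in $n$, $m$ and $n^{w}$. This is polynomial time whenever the teacher insists on at most $n^{1-\gamma}$ specified attributes, for a constant $\gamma>0$.

We then determine the number of queries needed when hypotheses may have $s$ terms. With $d=n\ln m/\ln s$, it is

$$\exp\Theta\big(\ln m+w\ln(1+d/w)\big)$$

for all $1\le r<n$, $n^5\le m\le 2^n$ and $s\ge m^2$. For $m$ polynomial in $n$, it follows that our algorithm has the optimal exponent, up to a constant factor, for all $r\ge n^{1/2+\gamma}$. In particular, requiring an $n^{-o(1)}$ fraction of the attributes to be specified rules out polynomial-time learning.

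Finally, we show that the difficulty is not caused by the form of the hypotheses. Let $N=nm$. When $r$ is a fixed fraction of $n$, our algorithm takes time $N^{O(\log N)}$. Assuming exponential hardness of learning with errors and subexponentially secure signatures, no learner achieves time $N^{(\log N)^{1-\gamma}}$, even with circuits as hypotheses.

## 2 OUR LEARNING MODEL

An *example* is a vector $x\in\{0,1,*\}^n$, where a star marks an unspecified attribute. It is *total* if it has no stars. A *completion* of $x$ is a total example obtained by replacing its stars with bits. We write $x_{x_i\to *}$ for $x$ with attribute $i$ erased, and $x_{*\to1}$ for the completion by ones.

A term is a consistent set of literals. An example *satisfies* a term if its specified attributes make all of those literals true. As in the RUAV model [10], a DNF formula $f$ has $f(x)=+$ if $x$ satisfies some term, $f(x)=-$ if $x$ makes a literal of every term false, and $f(x)={?}$ otherwise. Thus $f(x)=-$ exactly when all completions of $x$ are negative, but $f(x)$ may be "?" although all completions are positive.

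The learner is given $n$, a bound $m\ge2$ on the number of terms of the target $f$, and an integer $r$ with $1\le r<n$. It has two oracles.

**RUAV-MQ$_r$** takes an example $x$ with at most $r$ stars and returns $f(x)$. We call such examples *admissible*.

**EQ** is Angluin's equivalence oracle [2]. It takes a hypothesis $h$ and returns either "yes" or a total example on which $h$ and $f$ differ.

The learner may be randomized. For every target and every way of choosing counterexamples, it must obtain "yes" with probability at least $1/2$. Hypotheses are DNF formulas except in Section 6.

The oracle RUAV-EQ of [10] compares $h$ and $f$ on all examples. Any counterexample from EQ is a legal answer for RUAV-EQ, and any hypothesis accepted by RUAV-EQ is accepted by EQ. This gives the following.

**Observation 1** *Every lower bound for learning with EQ and RUAV-MQ$_r$ also holds with RUAV-EQ in place of EQ.*

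## 3 RELATED WORK

The closest question to ours is that of Birkendorf, Klasner, Kuhlmann and Simon [6], who study the hierarchies of oracles obtained by allowing $r$ unspecified attributes. Their work, like that of Bshouty and Wilson [9], concerns the UAV model, in which an example is positive whenever all its completions are.

Other queries that expose the representation of a target have been considered. Yang, Blum and Carbonell [21] let the learner ask whether two sample points satisfy a common term, and show that this does not make distribution-free learning of DNF easier. Partial queries in constraint acquisition [5] ask whether an incomplete assignment already violates a constraint.

For DNF hypotheses and equivalence queries alone, Angluin [3] proved a superpolynomial lower bound. Hellerstein, Kletenik, Sellie and Servedio [12] gave a $2^{\tilde O(\sqrt n)}$ algorithm, which is optimal in that setting. With ordinary membership queries, Hellerstein and Raghavan [14] proved superpolynomial lower bounds for hypotheses only slightly larger than the target. Our bounds allow far larger hypotheses and a stronger oracle.

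Several of our tools come from elsewhere. Finding all but a few literals of a term is the purpose of the "stems" of Alman, Nadimpalli, Patel and Servedio [1]. Learning by majority vote over the consistent targets is as in [11, 13]. The counting of unions in Lemma 5 adapts the covering lemma of Hunter, Milojević, Sudakov and Tomon [15]. Random monotone terms serve as hard targets in [3].

With circuit hypotheses, polynomially many equivalence queries suffice, and an NP oracle makes the learner efficient [8]. The lower bound of Section 6 therefore needs a complexity assumption. It uses signatures as Angluin and Kharitonov [4] do, Regev's encryption scheme [17] as Klivans and Sherstov [16] do, and Vardi's tables of partial inner products [20]. Signatures alone cannot suffice, since the learner can erase the attributes that would expose a forgery. We prevent this by using self-correction [7] and local list decoding with advice [18, 19].

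## 4 LEARNING DNF FORMULAS WITH AN RUAV-MQ$_r$ ORACLE

The procedure **FindCore** (see Figure 1) spends its stars at random while keeping the example positive. It then returns the literals common to all terms that are still satisfied.

```
FindCore(x)
1  for j := 1 to r
2      B := the set of specified attributes i such that
            RUAV-MQ_r answers + on x with attribute i erased
3      if B is empty or j = r then
4          return the literals of x on the specified attributes outside B
5      erase from x a uniformly random attribute in B
```

Figure 1: The procedure **FindCore**, which takes a total positive example. It makes at most $n^2$ queries, all admissible.

**Lemma 2** *Let $x$ be total with $f(x)=+$, and let $K$ be the output of* **FindCore**$(x)$*. With probability at least $1/2$, there is a term $t$ of $f$ satisfied by $x$ such that $K\subseteq t$ and $|t\setminus K|\le6w$.*

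**Proof:** Call a term *alive* if the current example satisfies it. Some term is always alive. A specified attribute lies outside $B$ exactly when it occurs in every living term. Hence $B$ only shrinks, and $K$ is contained in every term that is alive at the end. If $r=1$, then $6w\ge6(n-1)\ln 2\ge n$ and we are done.

Let $r\ge2$ and $u=\lfloor6w\rfloor+1$. Suppose that a term $t$ is alive at the end with $|t\setminus K|\ge u$. Then Line 5 was executed $r-1$ times. Each time, $B$ contained at least $u$ attributes of $t$, and the random choice missed them. After $j$ erasures $|B|\le n-j$, so such a miss has conditional probability at most $(1-1/(n-j))^u$. The whole event has probability at most

$$\prod_{j=0}^{r-2}\Big(1-\frac1{n-j}\Big)^{u}\le\Big(\frac{n-r+1}{n}\Big)^{6w}.$$

Put $z=n-r$, so that $1\le z\le n-2$. Since $\frac{z+1}{z}\le\big(\frac{z+2}{z+1}\big)^2\le\big(\frac n{z+1}\big)^2$, we have $\big(\frac{z+1}n\big)^3\le\frac zn$. The probability is therefore at most $(z/n)^{2w}=m^{-2}$. A union bound over the terms completes the proof. □

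**Theorem 3** *DNF formulas with at most $m$ terms can be learned with the EQ and RUAV-MQ$_r$ oracles, using hypotheses of at most $S=4m(n+1)^{6w}$ terms, in time polynomial in $n$ and $S$.*

**Proof:** Begin with the empty formula $h$. On a negative counterexample, delete from $h$ all terms that it satisfies. On a positive counterexample $x$, compute $K=$ **FindCore**$(x)$. Then add to $h$ every term consisting of $K$ and at most $6w$ further literals of $x$. There are at most $(n+1)^{6w}$ of these.

A term of $f$ is never deleted. A positive counterexample satisfies no current term, so by Lemma 2 it causes a new term of $f$ to be added with conditional probability at least $1/2$. The expected number of positive counterexamples is thus at most $2m$. We give up if there are more than $4m$, which happens with probability at most $1/2$. At most $S$ terms are ever added, and each negative counterexample deletes at least one. □

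**Corollary 4** *Fix $\gamma>0$. If $r\ge n-n^{1-\gamma}$, then DNF formulas are learnable in time polynomial in $n$ and $m$. If $r\ge\gamma n$, they are learnable in time $N^{O(\log N)}$, where $N=nm$.*

**Proof:** In the first case $w\le\ln m/(\gamma\ln n)$, so $(n+1)^{6w}\le m^{12/\gamma}$. In the second, $w\le(\ln m)/\gamma$. □

## 5 TIGHT BOUNDS FOR LEARNING WITH DNF HYPOTHESES

Throughout this section $n$ is sufficiently large, $n^5\le m\le2^n$ and $s\ge m^2$. Let $Q$ be the least total number of queries needed by a computationally unbounded learner whose hypotheses have at most $s$ terms. Put

$$d=\frac{n\ln m}{\ln s},\qquad\Lambda=w\ln\Big(1+\frac dw\Big).$$

For fixed $d$, the quantity $\Lambda$ increases with $w$ and is at most $d$.

We begin with the upper bound. If the remaining candidates nearly agree on every admissible example, then their majority vote has a small DNF formula.

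**Lemma 5** *Let $\varepsilon=e^{-12\Lambda}/(8n^2)$. Let $F$ be a random DNF formula with at most $m$ terms, and let $g$ satisfy $\Pr[F(x)\ne g(x)]<\varepsilon$ for every admissible $x$. Then some DNF formula with at most $s$ terms agrees with $g$ on all total examples.*

**Proof:** Let $T=\lfloor\ln s/(2\ln m)\rfloor$, so that $T\ge1$ and $n/T\le4d$. Fix a total $x$ with $g(x)=+$, and run **FindCore**$(x)$ with $g$ supplying the answers.

For each choice of coins, $F$ agrees with $g$ on $x$ and on all the queries with probability at least $1-(n^2+1)\varepsilon\ge3/4$. In that event, the run is the same as the run with $F$ supplying the answers. By Lemma 2 and averaging, we can fix the coins, and hence the output $K$, so that $F$ is *useful* with probability at least $1/4$. Here useful means that $F$ has a term $t(F)$ satisfied by $x$ with $K\subseteq t(F)$ and $|t(F)\setminus K|\le6w$.

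Draw $F_1,\dots,F_T$ independently, conditioned on being useful, and let $U=t(F_1)\cup\dots\cup t(F_T)$. This term consists of $K$ and at most $b=6wT$ further literals of $x$. With $p=b/(n+b)$, the number of possible values of $U$ is at most

$$\sum_{i\le b}\binom ni\le p^{-b}e^{np}\le\Big(1+\frac nb\Big)^{2b}\le e^{12\Lambda T}.$$

Here we used $np\le b\ln(1+n/b)$ and $n/b\le d/w$.

Suppose a possible value $U_0$ is satisfied by a total $y$ with $g(y)=-$. If $U=U_0$, then every $F_i$ is wrong on $y$, so $\Pr[U=U_0]\le(4\varepsilon)^T$. Hence $U$ is an implicant of $g$ with probability at least $1-(4\varepsilon e^{12\Lambda})^T\ge1/2$.

Now define a *trial*, which does not depend on $x$. Draw $T$ independent copies of $F$, form all unions of one term from each, and keep those that are implicants of $g$. A trial keeps at most $m^T$ terms, and it covers any given positive total example with probability at least $4^{-T}/2$. After $2n4^T$ trials, some positive total example is uncovered with probability at most $2^ne^{-n}<1$. So $g$ has a DNF formula with at most $2n(4m)^T\le m^{2T}\le s$ terms. □

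For the lower bound we construct a formula that has no small equivalent, but that small random formulas imitate on each admissible example.

**Lemma 6** *Let $a\ge1$ be an integer with $\theta=2a/n\le2^{-8}$, and let $\beta=\theta^{1/8}$. There are sets of attributes $P_{e,j}$, indexed by unordered pairs $e$ of attributes and by $1\le j\le2n^2$, with the following properties.*

*(a) Every set of at least $\beta n$ attributes contains, for each $e$, some $P_{e,j}$.*

*(b) Every set of at most $2a$ attributes contains $P_{e,j}$ for fewer than $a$ indices $(e,j)$.*

**Proof:** Let $\ell=\lceil7\ln n/\ln(1/\theta)\rceil$. Since $\theta\ge1/n$, we have $\ell\le8\ln n/\ln(1/\theta)$. Thus $\theta^\ell\le n^{-7}$ and $\beta^\ell\ge1/n$. Form each $P_{e,j}$ from $\ell$ independent uniform attributes.

Property (a) fails with probability at most $n^22^n(1-1/n)^{2n^2}<1/2$. There are at most $n^4$ indices, so a union bound over sets of size exactly $2a$ shows that (b) fails with probability at most $n^{2a}(n^4\theta^\ell)^a\le n^{-a}<1/2$. □

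Fix such sets and an integer $k$ with $1\le k\le(n-r)/2$. Divide the attributes into $k$ nonempty blocks, each of size at most $2n/k$. Let $A$ be the DNF formula with the term

$$\overline{x_i}\wedge\overline{x_{i'}}\wedge\bigwedge_{p\in P_{e,j}}x_p$$

for each pair $e=\{i,i'\}$ within a block and each $j$ with $P_{e,j}\cap e=\emptyset$. It has at most $n^4$ terms. Let $G$ consist of $A$ and all monotone terms of length $\lceil\beta n\rceil$.

**Lemma 7** *Every DNF formula equivalent to $G$ has more than $e^{\theta k/4}$ terms.*

**Proof:** Call a total example a *transversal* if it has exactly one zero in each block. It has $n-k\ge n/2\ge\beta n$ ones, so it is positive. Let $t$ be an implicant of $G$ satisfied by a transversal. Then $t$ negates at most one attribute in each block. We claim that $t$ has more than $a$ unnegated attributes.

Suppose not, and let $O$ be the set of its unnegated attributes. As long as some pair $e$ within a block is disjoint from $O$ and has $P_{e,j}\subseteq O$ for some $j$, add to $O$ a member of $e$ that $t$ does not negate. Each step uses a new pair. After $a$ steps, $O$ would violate property (b). So the process stops with $|O|<2a\le\beta n$. The total example whose ones are exactly $O$ satisfies $t$ but no term of $G$, a contradiction.

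If $t$ has $p_i$ unnegated attributes in block $i$, a uniform transversal satisfies it with probability at most $\exp\big(-\frac{k}{2n}\sum_ip_i\big)<e^{-\theta k/4}$. Since every transversal must be covered, the lemma follows. □

**Lemma 8** *Suppose $\theta k\ge4\ln s$, and let $v$ be a positive integer with $(1-(r+k)/n)^v\ge m^{-1/2}$. Then $Q\ge\frac14\min\{\beta^{-v}/m,\ e^{n^2}\}$.*

**Proof:** Let $F$ consist of $A$ and $\lceil m/2\rceil$ independent monotone terms, each formed from $v$ independent uniform attributes. It has at most $m$ terms. Put $\eta=\max\{m\beta^v,e^{-n^2}\}$. For each admissible $x$, we show that $F$ and $G$ disagree about whether $x$ is positive with probability at most $\eta$.

**Case 1:** $A(x)=+$. Both formulas are positive.

**Case 2:** $A(x)\ne+$ and $x$ has fewer than $\beta n$ ones. Then $G(x)\ne+$, and $\Pr[F(x)=+]\le m\beta^v$.

**Case 3:** $A(x)\ne+$ and $x$ has at least $\beta n$ ones. Then $G(x)=+$. By property (a), no block contains two zeros of $x$, so $x$ has at least $n-r-k$ ones. Each random term is satisfied with probability at least $m^{-1/2}$. Hence $\Pr[F(x)\ne+]\le e^{-\sqrt m/2}\le e^{-n^2}$.

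Next consider negative answers. If $A(x)\ne-$, neither formula is negative on $x$. If $A(x)=-$, then, since the other terms are monotone, each formula is negative on $x$ exactly when it is not positive on $x_{*\to1}$. Therefore $\Pr[F(x)\ne G(x)]\le2\eta$ for every admissible $x$.

By Lemma 7, each permitted hypothesis $h$ differs from $G$ on some total example $y_h$. Let the teacher return $y_h$ whenever it is a counterexample. Fix the learner's coins and run it for at most $Q$ queries against $G$. This run involves at most $Q$ examples and never receives "yes." With probability at least $1-2\eta Q$, the run against $F$ is identical. Success with probability $1/2$ thus requires $2\eta Q\ge1/2$. □

We can now determine $Q$.

**Theorem 9** *For $n$ sufficiently large, $n^5\le m\le2^n$, $s\ge m^2$ and $1\le r<n$,*

$$\ln Q=\Theta\big(\ln m+w\ln(1+d/w)\big),$$

*where the implied constants are absolute.*

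**Proof:** For the upper bound, the learner keeps all formulas of at most $m$ terms that are consistent with the answers so far. Initially there are at most $4^{nm}$. Take $\varepsilon$ from Lemma 5. If some admissible example has no answer shared by more than a $1-\varepsilon$ fraction of these formulas, the learner queries it. Otherwise Lemma 5 applies to the uniform distribution on them, and the learner submits the resulting hypothesis. Every answer other than "yes" removes at least an $\varepsilon$ fraction. Hence $Q\le1+2nm/\varepsilon=O(mn^3e^{12\Lambda})$.

For the lower bound, note first that the subsets of $m$ fixed total examples give $2^m$ inequivalent targets. A query has at most $2^{n+1}$ answers, so a learner with fixed coins succeeds on at most $2^{(n+1)Q}$ of these targets. Hence

$$Q\ge\frac{m-1}{n+1}\ge\sqrt m.\tag{1}$$

Now put $C=2^{20}$, $u=\min\{w,d/C\}$ and $z=d/u$. Since $w\ge\ln m/\ln n\ge5$ and $d\le n$, we have $C\le z\le n$. If $u=w$ then $\Lambda=u\ln(1+z)$, and otherwise $\Lambda\le d=Cu$. In both cases $\Lambda\le Cu\ln z$. If $u\ln z\le8\ln m$, the theorem follows from (1).

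Assume therefore that $u\ln z>8\ln m$, which implies $u>40$. Let $\sigma=(\ln m)/u$. Then $e^{2\sigma}\le z^{1/4}$ and $n\sigma=z\ln s$. Also $n-r\ge ne^{-\sigma}$, because $u\le w$. Choose

$$k=\Big\lfloor\frac n2\big(e^{-\sigma}-e^{-2\sigma}\big)\Big\rfloor,\qquad a=\big\lceil8nz^{-3/4}\big\rceil,\qquad v=\lfloor u/4\rfloor .$$

Before rounding, $k$ is at least $\frac n2\sigma e^{-2\sigma}\ge\frac12z^{3/4}\ln s\ge1$. Thus

$$\tfrac14z^{3/4}\ln s\le k\le\frac{n-r}2,\qquad n-r-k\ge ne^{-2\sigma}.$$

Moreover, $16z^{-3/4}\le\theta\le32z^{-3/4}\le z^{-1/2}\le2^{-10}$. It follows that $\theta k\ge4\ln s$ and $(1-(r+k)/n)^v\ge e^{-\sigma u/2}=m^{-1/2}$, so Lemma 8 applies.

Since $v\ge u/5$, we have $\beta^{-v}\ge z^{u/80}$. Since $u\ln z\le d\le n$, we also have $e^{n^2}\ge z^{u/80}$. Therefore

$$\ln Q\ge\frac{u\ln z}{80}-\ln(4m)\ge\frac{\Lambda}{80C}-2\ln m .$$

Together with (1), this gives $5\ln Q\ge\Lambda/(80C)$ and completes the proof. □

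**Corollary 10** *Fix an integer $c\ge5$, let $m=n^c$ and $r=r(n)$, and require DNF hypotheses.*

*(i) Polynomial-time learning is possible if and only if there is a $\gamma>0$ with $n-r\le n^{1-\gamma}$ for all large $n$.*

*(ii) If $r\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$, the optimal running time is $n^{\Theta(w)}$. In particular, it is $n^{\Theta(\log n)}$ when $r/n$ tends to a constant in $(0,1)$.*

*(iii) For all $1\le r\le\sqrt{n\ln m}$, the least achievable value of $\max\{Q,s\}$ is $\exp\Theta(\sqrt{n\ln m})$.*

**Proof:** (i) Sufficiency is Corollary 4. A polynomial-time learner obeys a polynomial bound $s\ge m^2$, so $d=\Theta(n)$, and Theorem 9 gives $\Lambda=O(\ln n)$. For each constant $W$, the inequality $w\ge W$ implies $\Lambda\ge(W-o(1))\ln n$. Hence $w$ is bounded, and $(n-r)/n=m^{-1/w}=n^{-\Omega(1)}$.

(ii) Since $m\le n^w$, Theorem 3 gives time $n^{O(w)}$. For the lower bound take $s=\lceil n^{2w}\rceil\ge m^2$, so that $d=\Theta(n/w)$. As $w\le(n/r)\ln m$, we have $d/w\ge n^\gamma$ for large $n$. A learner must therefore either write a hypothesis with more than $s$ terms or make $n^{\Omega(w)}$ queries.

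(iii) Take $s=\lceil\exp\sqrt{n\ln m}\rceil$, so that $d=\Theta(\sqrt{n\ln m})$. Then $w\ge\frac{n-r}r\ln m=\Omega(d)$, and $\Lambda=\Theta(d)$. Decreasing $s$ cannot decrease $Q$. □

## 6 LEARNING WITH ARBITRARY HYPOTHESES

Call a DNF formula on $n$ attributes *$\eta$-complete* if every example with at most $\eta n$ stars and no negative completion satisfies one of its terms. On examples with at most $\eta n$ stars, the RUAV answers for such a formula depend only on the function it computes. We construct $(1-\delta)$-complete formulas that are small and hard to learn.

Fix a constant $c$ and integers $q,\ell\ge2$. An *array* $X$ has entries $X_{i_1\dots i_c}\in\mathbb Z_q$, with each index between $1$ and $\ell$. It defines a multilinear form on the set of *points* $\mathcal P=(\mathbb Z_q^\ell)^c$:

$$X(\alpha)=\sum_{i_1,\dots,i_c}X_{i_1\dots i_c}\,\alpha_{1,i_1}\cdots\alpha_{c,i_c}.$$

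A *test* is a condition on the values of $X$ at no more than $\ell$ fixed points. Let $\mathcal X$ be the set of arrays that pass $M\ge1$ given tests.

Put $b=\lceil\log_2q\rceil$ and $n_0=|\mathcal P|2^b$. The encoding $E(X)\in\{0,1\}^{n_0}$ has a bit for each $(\alpha,\pi)\in\mathcal P\times\{0,1\}^b$. This bit is the inner product modulo 2 of $\pi$ with the binary expansion of $X(\alpha)$. Let $\eta_0=2^{-c-2}$.

**Lemma 11** *An example with at most $\eta_0n_0$ stars has $E(X)$ as a completion for at most one array $X$, which can be found in time polynomial in $n_0$. There is an $\eta_0$-complete DNF formula $\varphi$ whose negative total examples are the $E(X)$ with $X\in\mathcal X$. It has $M2^{O(\ell\log^2(q\ell))}$ terms, each of length $O(\ell b)$.*

**Proof:** Let $x$ have at most $\eta_0n_0$ stars. Call a point *legible* if more than half of its $2^b$ bits are specified. At most a $2^{-c-1}$ fraction of the points are illegible. The specified indices $\pi$ of a legible point span $\{0,1\}^b$, so $b$ of its bits determine a number, which we reduce modulo $q$.

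For any *shift* $\zeta\in\mathcal P$, multilinearity expresses $X(\alpha)$ as the sum of $X$ over $2^c$ *corners*, whose $i$th components are $\zeta_i$ or $\alpha_i-\zeta_i$. Each corner is uniform when $\zeta$ is. So for each $\alpha$, at least half of the shifts make all corners legible.

A *reading* of $\alpha$ consists of $b$ determining literals of $x$ from each corner of such a shift. It yields a value, and every $E(X)$ satisfying these literals has $X(\alpha)$ equal to that value. Reading the points made of unit vectors recovers all entries of $X$. This proves the first assertion.

Consider the following terms, as $x$ varies:

1. unions of at most three readings and at most one further literal;
2. for each test, unions of one reading of each of its points, using at most $1+\log_2\ell$ distinct shifts.

A given point and shift have $2^{O(b^2)}$ possible readings. So there are $n_0^{O(1)}2^{O(b^2)}$ terms of the first kind, and at most

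$$M\,|\mathcal P|^{1+\log_2\ell}\big((1+\log_2\ell)\,2^{O(b^2)}\big)^\ell$$

of the second. Let $\varphi$ consist of those that are satisfied by no $E(X)$ with $X\in\mathcal X$. The bounds on size and length follow.

Now suppose that $x$ has no completion $E(X)$ with $X\in\mathcal X$. We find a term of $\varphi$ that it satisfies. If two readings of one point disagree, take their union. Otherwise the readings define a function on $\mathcal P$. If this function is not additive in some argument, take three readings that show this. Otherwise it is the form of an array $X$. If $E(X)$ disagrees with a specified bit $(\alpha,\pi)$ of $x$, take that literal of $x$ and a reading of $\alpha$.

In the remaining case $E(X)$ is a completion of $x$, so $X$ fails a test. By averaging, we can choose shifts in turn so that each serves at least half of the test's remaining points. This gives a term of the second kind.

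Applied to total $x$, this argument also shows that the negative total examples of $\varphi$ are as claimed. □

Next we increase the fraction of stars. Fix $\delta\in(0,1)$ and an odd constant $R$ with $(1-\eta_0)^R\le\delta/2$. Put $n=n_0^R$. For $y\in\{0,1\}^{n_0}$, let $y^\oplus\in\{0,1\}^n$ have the bit $y_{i_1}\oplus\dots\oplus y_{i_R}$ at the tuple $(i_1,\dots,i_R)$. This map is injective because $R$ is odd.

**Lemma 12** *There is a $(1-\delta)$-complete DNF formula with $M^{O(1)}2^{O(\ell\log^2(q\ell))}$ terms whose negative total examples are the $E(X)^\oplus$ with $X\in\mathcal X$. Moreover, given an example $x$ with at most $(1-\delta)n$ stars, one can list all arrays $X$ for which $E(X)^\oplus$ completes $x$ in time polynomial in $n$, without knowing the tests.*

**Proof:** A *line* $L$ is a tuple with one place left open, and $L[i]$ is the tuple with $i$ in that place. The line *covers* $i$ if $x$ specifies $L[i]$.

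Let $U$ be any set of more than $\eta_0n_0$ indices. At most a $\delta/2$ fraction of all tuples avoid $U$, so at least a $\delta/2$ fraction are specified and meet $U$. By averaging over places and lines, some line covers at least $\delta n_0/(2R)$ members of $U$. We can therefore greedily find $J=\lceil2R/\delta\rceil$ lines $L_1,\dots,L_J$ that cover all but at most $\eta_0n_0$ indices. For each covered $i$, choose a line $L_{j(i)}$ covering it.

For $\sigma\in\{0,1\}^J$, define an example $x^\sigma$ on $n_0$ attributes by $x^\sigma_i=x_{L_{j(i)}[i]}\oplus\sigma_{j(i)}$ for covered $i$, with stars elsewhere. For total $y$, let $\sigma(y)_j$ be the parity of $y$ over the filled places of $L_j$. Then

$$y^\oplus\text{ agrees with }x\text{ at }L_{j(i)}[i]\quad\Longleftrightarrow\quad y_i=x_i^{\sigma(y)}.\tag{2}$$

So the required list is obtained by applying Lemma 11 to each $x^\sigma$ and checking the results against $x$.

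Now suppose that $x$ has no completion $y^\oplus$ with $\varphi(y)=-$. For each $\sigma$ we define a set $D_\sigma$ of covered indices.

**Case 1:** $x^\sigma$ has no negative completion. Let $D_\sigma$ be the attributes of a term of $\varphi$ that it satisfies. No negative $y$ agrees with $x^\sigma$ on $D_\sigma$.

**Case 2:** $x^\sigma$ has a negative completion $y^\sigma$, which is then unique. Choose a specified tuple $e_\sigma$ at which $x$ differs from $(y^\sigma)^\oplus$. Put each covered entry of $e_\sigma$ in $D_\sigma$. For each uncovered entry $i$, setting attribute $i$ of $x^\sigma$ to $1-y^\sigma_i$ leaves no negative completion, so the result satisfies a term of $\varphi$. Put that term's attributes other than $i$ in $D_\sigma$. Any negative $y$ that agrees with $x^\sigma$ on $D_\sigma$ now agrees with $y^\sigma$ on all entries of $e_\sigma$. Hence $y^\oplus$ differs from $x$ at $e_\sigma$.

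Let $t_x$ consist of the literals of $x$ at all the tuples $e_\sigma$ and at all $L_{j(i)}[i]$ with $i\in\bigcup_\sigma D_\sigma$. Applying (2) and the two cases with $\sigma=\sigma(y)$ shows that no $y^\oplus$ with $\varphi(y)=-$ satisfies $t_x$. The disjunction of all the $t_x$ is thus $(1-\delta)$-complete and has the required negative examples.

It remains to count these terms. Each is described by $J$ lines, at most $2^J$ tuples with signs, and at most $R2^J$ terms of $\varphi$, together with one choice for each of the $O(\ell b)$ indices in those tuples and terms. The choice is either to omit the index or to give it a line and a sign, so there are $2J+1$ options. Since $R$ and $J$ are constants, the bound follows from Lemma 11. □

We use two assumptions. The first is Vardi's exponential assumption on learning with errors [20, Assumption 2.1].

**LWE.** Let $q=\lambda^2$ and $\nu=(\lambda+1)\lceil\log_2q\rceil+2\lambda$. Draw $Z'\in\mathbb Z_q^{\nu\times\lambda}$ and $\mathbf s\in\mathbb Z_q^\lambda$ uniformly. Draw the entries of $\mathbf e\in\mathbb Z^\nu$ independently, giving $z$ probability proportional to $\exp(-\pi z^2/(C_0^2\lambda))$, for a fixed large constant $C_0$. No algorithm running in time $2^{o(\lambda)}$ distinguishes $(Z',Z'\mathbf s+\mathbf e \bmod q)$ from a uniform matrix with advantage above $1/10$ for all large $\lambda$.

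**Signatures.** There is a signature scheme running in time polynomial in $\lambda$, with deterministic verification, such that every chosen-message attack of time $2^\lambda$ signs a new message with probability $o(1)$. Any subexponentially secure scheme has this property after a polynomial increase of its security parameter.

**Theorem 13** *Fix $\delta,\gamma\in(0,1)$ and let $r=\lfloor(1-\delta)n\rfloor$. Under these two assumptions, DNF formulas cannot be learned with the EQ and RUAV-MQ$_r$ oracles in time $N^{(\log N)^{1-\gamma}}$, where $N=nm$, even when the hypotheses are arbitrary circuits.*

**Proof:** We use such a learner to decide which kind of matrix $Z\in\mathbb Z_q^{\nu\times(\lambda+1)}$ we have been given. Following Regev [17], encrypt a bit $\mu$ as

$$\mathbf c=\rho^{\top}Z+(0,\dots,0,\mu\lfloor q/2\rfloor),$$

with $\rho\in\{0,1\}^\nu$ uniform. In the LWE case, $\langle\mathbf c,(-\mathbf s,1)\rangle=\rho^\top\mathbf e+\mu\lfloor q/2\rfloor$. The expectation of $\|\mathbf e\|_1$ is $O(\lambda^{3/2}\log\lambda)$. So with probability $1-o(1)$ we have $\|\mathbf e\|_1<q/8$, and rounding this inner product decrypts every encryption correctly.

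*The target.* Generate signature keys and put $\ell=\lceil\sqrt{\lambda+1}\rceil$. For a sufficiently large constant $c$, an array can hold $\mathbf c$ among the entries $X_{ij1\dots1}$ and have room elsewhere for the bits of $\mathbf c$, a signature, and all wire values of the verification circuit. Call an array *valid* if these entries describe an accepting verification of a signature on its ciphertext. Validity is expressed by polynomially many tests, each involving $O(\log q)$ entries.

Add one more test, that the ciphertext decrypts to $0$. This qualifies as a test because $\langle\mathbf c,(-\mathbf s,1)\rangle$ is a sum of $\ell$ values $X(\alpha)$, one for each row of the slice holding $\mathbf c$.

Let $f$ be the formula of Lemma 12 for these tests. Its number of attributes $n$ and a bound $m$ on its number of terms are known without $\mathbf s$, and $N=2^{O(\sqrt\lambda\log^2\lambda)}$. The learner's time bound is therefore $\tau=2^{o(\lambda)}$. To draw a *sample*, encrypt a uniform bit $\mu$, sign the ciphertext, form the valid array $X$, and label $E(X)^\oplus$ positive exactly when $\mu=1$.

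*The distinguisher.* Run the learner for at most $\tau$ steps. On an equivalence query, draw $\lambda$ fresh samples. Accept if the hypothesis labels them all correctly, and otherwise return one that it mislabels.

On a membership query $x$, list the arrays given by Lemma 12 and discard the invalid ones. If a remaining array carries a ciphertext that we have not signed, reject. Otherwise we know the bit encrypted in each, and we regard the encodings of those with bit $0$ as the negative completions of $x$. Answer $+$ if there are none, $-$ if they exhaust the completions of $x$, and "?" otherwise.

Reject if the run ends without acceptance. The total time is $2^{o(\lambda)}$.

*The LWE case.* A valid array with an unsigned ciphertext is a forgery. A forger can generate its own LWE instance and run this experiment with its signing oracle, so such an array appears with probability $o(1)$. Absent a forgery or a decryption error, all our answers are legal for $f$, because $f$ is $(1-\delta)$-complete. A legal teacher is shown a correct hypothesis with probability at least $1/2$, and we accept no later than that query. So we accept with probability at least $1/2-o(1)$.

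*The uniform case.* The maps $\rho\mapsto\rho^\top Z$ form a universal hash family, since the difference of two distinct binary vectors has an entry $\pm1$. By the leftover hash lemma, $(Z,\rho^\top Z)$ is within statistical distance $\frac12\sqrt{q^{\lambda+1}/2^\nu}\le2^{-\lambda}$ of uniform. Replacing all ciphertexts by independent uniform vectors thus changes the acceptance probability by at most $\tau\lambda2^{-\lambda}$. After this replacement, the labels of fresh samples are independent of their examples, so each equivalence query causes acceptance with probability $2^{-\lambda}$. In all, we accept with probability at most $\tau(\lambda+1)2^{-\lambda}=o(1)$.

The advantage is at least $1/2-o(1)$, which contradicts the LWE assumption. □

## 7 CONCLUSION

The learnability of DNF formulas in the RUAV model depends on queries that are almost entirely blank. With DNF hypotheses, the learner can afford to specify $n^{1-\gamma}$ attributes in each query, but not $n^{1-o(1)}$. With arbitrary hypotheses, and under our assumptions, it cannot afford any fixed fraction.

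Three questions remain. Does Corollary 10(i) hold for arbitrary hypotheses, under a suitable assumption, when the specified fraction tends to zero? What is the trade-off for targets with few terms, say $m\le n$, where Theorem 3 applies but our lower bound does not? Can **FindCore** be derandomized so that the first part of Corollary 4 holds for a deterministic learner?

## References

[1] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[5] C. Bessiere et al. Partial queries for constraint acquisition. arXiv:2003.06649, 2020.

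[6] A. Birkendorf, N. Klasner, C. Kuhlmann, and H. U. Simon. Structural results about exact learning with unspecified attribute values. In *Proc. 11th COLT*, pages 144–153, 1998.

[7] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47:549–595, 1993.

[8] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52:421–433, 1996.

[9] N. H. Bshouty and D. K. Wilson. On learning in the presence of unspecified attribute values. In *Proc. 12th COLT*, pages 81–87, 1999.

[10] S. A. Goldman, S. S. Kwek, and S. D. Scott. Learning from examples with unspecified attribute values. Report WUCS-98-28, Washington University, 1998.

[11] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th COLT*, 1995.

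[12] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. 25th COLT*, pages 31.1–31.18, 2012.

[13] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43:840–862, 1996.

[14] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *J. Comput. Syst. Sci.*, 70:435–470, 2005.

[15] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

[16] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75:2–12, 2009.

[17] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[18] M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 62:236–266, 2001.

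[19] L. Trevisan. List-decoding using the XOR lemma. In *Proc. 44th FOCS*, 2003.

[20] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[21] L. Yang, A. Blum, and J. Carbonell. Learnability of DNF with representation-specific queries. In *Proc. 4th ITCS*, 2013.
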